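# NONUNIQUE MULTIPLIERS AND THE CLASSICAL SECOND ORDER CONDITION IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The classical second order necessary condition asks for one multiplier whose second variation is nonnegative on the whole critical cone. We determine how much uniqueness of multipliers it requires, for weak minima of fixed endpoint problems with essentially bounded controls and control constraints satisfying a rank condition. Two questions are answered. The first concerns a given weakly normal extremal. Its first order data guarantee the condition, whatever the higher order terms (measurable in time), in exactly three cases: the multiplier is unique; the critical cone is scalar, meaning that changes of sign place its trajectories on a moving half-line; or the multipliers form a segment and the cone is scalar outside finitely many intervals of an explicit kind. The second concerns all costs minimized by an analytic process of an analytic system in $\mathbb R^n$ without inequality constraints. If the order of abnormality is $k$ and every nonzero abnormal multiplier has an indefinite second variation, the condition holds for all these costs if and only if $k\le1$ or $k\ge n-1$.

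> There can be only one.
> *Highlander* (1986)

## 1. Introduction.

The subject of this paper is the second order necessary condition in its classical form, according to which a single multiplier makes the second variation nonnegative on all critical directions. When multipliers are not unique the general theory gives less, since each direction may need a multiplier of its own (see [13, 19, 21]). It is the classical form, however, that leads to one accessory problem and can be tested with one multiplier.

Cortez and Rosenblueth [10] start from two results of nonlinear programming. By Kyparisis [16], a given multiplier is unique exactly when the strict Mangasarian-Fromovitz condition holds, and the classical condition then follows. By Wachsmuth [20], multipliers exist and are unique for all objective functions exactly when the active gradients are independent. In [10] both results are extended to isoperimetric problems. The second is also extended to optimal control, where the first equivalence is shown to fail. Uniqueness in optimal control was later characterized in [6]. This leaves open how much uniqueness the classical condition really needs.

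Some lack of uniqueness is known to be harmless. McShane [18] obtained a single multiplier when the order of abnormality is at most one, and showed that this can fail for higher orders. In finite dimensions, Baccari and Trad [5] treat a segment of multipliers by means of Yuan's lemma [22], and rank conditions give further results (see [2, 7]). Counterexamples can be found in [7, 21]. For abnormal problems one usually settles for a bound on the index of the second variation [1, 3]. Spectral conditions for the convexity of quadratic images are given in [17]. These works provide sufficient conditions and particular counterexamples. We know of no characterization for control problems, and we shall give one for each of the two viewpoints of [10].

In Theorem 4.4 the first order data of a weakly normal extremal are fixed, and we list all the cases in which they guarantee the classical condition. This is the weakest first order assumption of its kind among weakly normal extremals. In particular, uniqueness is *necessary* as soon as, at some time where an inequality restricts the critical directions to one side, the critical trajectories do not all lie on a half-line.

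In Theorem 5.3 the system is fixed and the cost is arbitrary. We assume analyticity, no inequality constraints, and that no abnormal multiplier satisfies the condition vacuously. The condition then holds for all costs if the order of abnormality is $0$, $1$, $n-1$ or $n$. *Every* process of any other order is the only global solution for some analytic cost at which it fails.

Both answers contain a case that owes nothing to the number of multipliers. A second variation is an integral, so it cannot detect a change of sign of a trajectory between two zeros. When the critical trajectories are one-dimensional, this can restore convexity. As a consequence, an optimal extremal whose critical cone is a subspace always satisfies the classical condition, possibly with zero cost multiplier, if $n\le3$. This is false for $n=4$.

Several of our tools are borrowed. The convexity just mentioned extends that of $\rho\mapsto\int|\nabla\sqrt\rho|^2$ (see [8]). The use of Brouwer's theorem is standard, Lemma 3.7 is a condition of Avakov's type [4], Legendre forms are handled as in [14], and the realization of second moments by linear feedback is familiar from covariance steering [9].

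## 2. The finite dimensional case.

At a solution of a nonlinear program satisfying the Mangasarian-Fromovitz condition, the maximum of the Hessians of the Lagrangians is nonnegative on the critical cone. Passing to one multiplier is a question of convexity, and the basic positive result is due to Dines [12].

**Theorem 2.1.** *If $P_0,P_1$ are quadratic forms on a real vector space, the range of $(P_0,P_1)$ is a convex cone.*

It is well known that this extends neither to three forms nor to cones (see [7, 11]). We shall use two models:

$$2\operatorname{Re}\big[e^{2\pi il/3}(s_1+is_2)^2\big]-s_1^2-s_2^2\qquad(l=0,1,2;\ s\in\mathbb R^2),\tag{1}$$

$$(s_1+s_2)^2-3s_l^2\qquad(l=1,2;\ s_1,s_2\ge0).\tag{2}$$

In each model the largest form is nonnegative on the indicated set, although every form has negative trace.

For a quadratic map $\Omega$, we write $\Omega(a,b)$ for the symmetric bilinear map with $\Omega(a,a)=\Omega(a)$. A zero $a$ of $\Omega$ is *regular* if $\Omega(a,\cdot)$ is onto. The next result is needed in Section 5.

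**Lemma 2.2.** *Let $k,r\ge2$. Among the quadratic maps $\Omega:\mathbb R^r\to\mathbb R^k$ whose components have trace zero, those with the following property are dense. There are independent vectors $a_1,\dots,a_s$, $s\ge2$, such that $\sum\Omega(a_i)=0$ and $\Omega$ vanishes at no nonzero point of their span.*

*Proof.* The map $(\Omega,a)\mapsto\Omega(a)$ is a submersion for $a\ne0$. By the transversality theorem, for almost every $\Omega$ all nonzero zeros are regular. Take such an $\Omega$. If it has no nonzero zero, use the standard basis.

Otherwise let $a$ be a regular zero and put $\ell=\Omega(a,\cdot)$. We claim that $\ell(b)$ and $\Omega(b)$ are independent for some $b$. If not, $\ell_1\Omega_i=\ell_i\Omega_1$ for all $i$. Since $\ell_1,\ell_2$ are independent, $\ell_1$ divides $\Omega_1$, so $\Omega=\ell_0\ell$ for a linear functional $\ell_0$. Any nonzero point of $\ker\ell_0$ is then a zero at which the derivative has rank at most one, a contradiction.

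For small $\epsilon>0$ solve $\Omega(a_1)=-\epsilon^2\Omega(b)$ with $a_1$ near $a$, and put $a_2=\epsilon b$. Then $\Omega(a_1)+\Omega(a_2)=0$, and

$$\Omega(\alpha a_1+\beta b)=(\beta^2-\epsilon^2\alpha^2)\,\Omega(b)+2\alpha\beta\,\Omega(a_1,b)$$

vanishes only for $\alpha=\beta=0$. $\square$

## 3. Optimal control.

Fix $T=[t_0,t_1]$, points $\xi_0,\xi_1\in\mathbb R^n$, and disjoint finite index sets $R,Q$. Problem (P) consists in minimizing

$$I(x,u)=\int_T L(t,x,u)\,dt$$

over Lipschitz $x:T\to\mathbb R^n$ and essentially bounded $u:T\to\mathbb R^m$ such that

$$\dot x=f(t,x,u),\quad x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\quad\varphi_\alpha(u)\le0\ (\alpha\in R),\quad\varphi_\beta(u)=0\ (\beta\in Q).$$

Such pairs are *admissible processes*. Relations involving controls hold almost everywhere, and $*$ denotes transpose. A *local solution* minimizes $I$ among the admissible processes uniformly close to it.

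The following assumptions are in force throughout. The functions $L,f$ are measurable in $t$ and $C^2$ in $(x,u)$. They and their derivatives in $(x,u)$ up to order two are bounded on bounded sets, and are continuous in $(x,u)$ uniformly in $t$. The map $\varphi$ is $C^2$. As in [10], at each point satisfying the control constraints, the gradients of the equalities and of the active inequalities are linearly independent.

Fix an admissible process $(x_0,u_0)$, along which all derivatives are evaluated, and let $H=\langle p,f\rangle-\lambda_0L-\langle\mu,\varphi\rangle$.

**Definition 3.1.** A *multiplier* is a triple $\lambda=(\lambda_0,p,\mu)$, with $\lambda_0\ge0$, $p$ Lipschitz and $\mu\in L^\infty$, such that

i. $\mu_\alpha\ge0$ and $\mu_\alpha\varphi_\alpha(u_0)=0$ for $\alpha\in R$;

ii. $\dot p=-H_x^*$ and $H_u=0$.

Let $\Lambda_0$ be the cone of all multipliers and $\Lambda$ the set of those with $\lambda_0=1$. The process is an *extremal* if $\Lambda\ne\emptyset$. It is *weakly normal* (normal relative to $S$, in [10]) if $\lambda_0=0$ implies $\lambda=0$.

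A multiplier is determined by $(\lambda_0,p(t_1))$. Thus $\Lambda$ is a finite dimensional closed convex set, which is compact under weak normality. In this section and the next, $(x_0,u_0)$ is an extremal and $k=\dim\Lambda$.

Put $A=f_x$ and $B=f_u$, and let $\Phi$ be a fundamental matrix of $\dot y=Ay$. A *variation* is a pair $z=(y,v)$ with $v\in L^\infty$, $\dot y=Ay+Bv$ and $y(t_0)=0$. Its norm is $\|z\|=\|v\|_{L^2}$, and $I'(z)=\int_T(L_xy+L_uv)\,dt$. Let $K$ be the cone of variations such that $\varphi_\beta'v=0$ for $\beta\in Q$, and $\varphi_\alpha'v\le0$ whenever $\alpha\in R$ is active. The *critical cone* and its sections are

$$C=\{z\in K\mid y(t_1)=0,\ I'(z)=0\},\qquad C(t)=\{y(t)\mid z\in C\}.$$

Allowing $v\in L^2$ gives a cone $C_2$. Differentiating $\langle p,y\rangle$ shows that

$$\lambda_0I'(z)-\langle p(t_1),y(t_1)\rangle=-\int_T\langle\mu,\varphi'v\rangle\,dt.\tag{3}$$

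Hence, for any $\lambda\in\Lambda$, the condition $I'(z)=0$ can be replaced by $\mu_\alpha\varphi_\alpha'v=0$ $(\alpha\in R)$. So $C$ is the cone of tangential constraints of the set $S_1(\mu)$ of [10]. Apart from the equation and the end conditions, it is defined by pointwise conic conditions on $v$.

An *integral form* is a functional $P(z)=\int_T\langle M(t)z(t),z(t)\rangle\,dt$, with $M$ symmetric, bounded and measurable. The second variation

$$J_\lambda(z)=-\int_T\big\{\langle H_{xx}y,y\rangle+2\langle H_{ux}y,v\rangle+\langle H_{uu}v,v\rangle\big\}\,dt$$

is an integral form. So is every quadratic form in $y(\tau)$, because $\langle Sy(\tau),y(\tau)\rangle=2\int_{t_0}^\tau\langle Sy,Ay+Bv\rangle\,dt$ for symmetric $S$.

### • Scalar cones

**Definition 3.2.** A time is *one-sided* if each of its neighborhoods contains a set of positive measure on which $\varphi_\alpha(u_0)=0>\varphi_\alpha'v$, for some $\alpha\in R$ and some $z\in C$. An interval $(a,b)\subset T$ without one-sided times is *free*. A free interval is a *pocket* if the pairs $(y(a),y(b))$, $z\in C$, span a space of dimension at most one.

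The cone $C$ is *scalar off* $\Sigma\subset T$ if there are vectors $e(t)$, $t\notin\Sigma$, with the following property. For each $z\in C$ there is a measurable $\sigma:T\to\{-1,1\}$ such that

$$\sigma z\in C\qquad\text{and}\qquad\sigma(t)y(t)\in\mathbb R_+e(t)\quad(t\notin\Sigma).$$

It is *scalar* if one can take $\Sigma=\emptyset$. It is *scalar up to pockets* if one can take for $\Sigma$ a finite, possibly empty, union of disjoint pockets.

**Note 3.3.** On a free interval, every critical variation satisfies all the active linearized constraints as equalities. We call any bounded solution of $\dot y=Ay+Bv$ with this property a *free arc*. Free arcs and pieces of critical variations can be joined, wherever their states agree, without violating the pointwise conditions defining $C$.

In particular, let $O$ be a union of disjoint free intervals at whose ends $y$ vanishes. Changing the sign of $z\in C$ on $O$ gives an element of $C$ at which every integral form has the same value.

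If $C$ is a subspace, no time is one-sided and $(t_0,t_1)$ is a pocket. Such a cone is scalar if and only if $\dim C(t)\le1$ for all $t$. For the sufficiency, orient the lines $C(t)$ continuously on $\{t\mid C(t)\ne\{0\}\}$ and change sign where $y$ points backwards.

Let $K_0$ be the convex cone of those $z\in K$ for which there is $\delta>0$ such that $v(t)=0$ whenever $-\delta<\varphi_\alpha(u_0(t))<0$ for some $\alpha\in R$. It is dense in $K$. Part (b) below is a polyhedricity property (compare [21]).

**Lemma 3.4.** *a. Fix $z_1,\dots,z_N\in C$. Let $z$ be a variation with $v=\sum\beta_iv_i$, where $0\le\beta_i\in L^\infty$. Then $z$ becomes an element of $C$ when one adds to $v$ a term that depends continuously on $y(t_1)$ and has $L^\infty$ norm $O(|y(t_1)|)$.*

*b. $C\cap K_0$ is dense in $C_2$.*

*Proof.* (a) For $\beta\in L^\infty(T;\mathbb R^N)$ let $\Gamma\beta$ be the final state produced by $\sum\beta_iv_i$. The map $\Gamma$ vanishes on constants and has a linear right inverse on its finite dimensional range. Let $\gamma$ be the image of $y(t_1)$ under this inverse, and add $\sum(\|\gamma\|_\infty-\gamma_i)v_i$.

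(b) Define $\Gamma$ in the same way for a single $z\in C_2$. Let $T_j$ be the set where $|v|\le j$ and no $\varphi_\alpha(u_0)$ lies in $(-1/j,0)$. The spaces $\Gamma L^\infty(T_j)$ increase, so they are constant from some $j_0$ on. Since $\Gamma1_{T_j}\to0$, we have $\Gamma1_{T_j}=\Gamma\gamma_j$ with $\gamma_j\to0$ in $L^\infty(T_{j_0})$. The controls $(1_{T_j}-\gamma_j)v$ give the required approximation. $\square$

The next lemma replaces Theorem 2.1, for any number of forms.

**Lemma 3.5.** *Let $z_1,\dots,z_N\in C$ be such that, for every $t$, the vectors $y_i(t)$ lie on a common half-line from the origin. Given finitely many integral forms and $\epsilon>0$, there is a continuous map $\omega\mapsto z^\omega$ from $[0,1]^N$ to $C$ such that, for each of these forms $P$,*

$$\Big|P(z^\omega)-\sum\omega_iP(z_i)\Big|<\epsilon.$$

*Proof.* Put $\bar z=\sum z_i$ and $\tilde z_i=\sqrt{\omega_i}\,z_i+\eta\bar z$, with $0<\eta<1$. Then $\sum P(\tilde z_i)=\sum\omega_iP(z_i)+O(\eta)$. Moreover $\tilde y_i=a_i\bar y$, where

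$$a_i=\eta+\sqrt{\omega_i}\,|y_i|/|\bar y|\in[\eta,2]$$

and the quotient is taken to be zero where $\bar y=0$. Define

$$c=a/|a|,\qquad\hat y=\sum c_i\tilde y_i=|a|\bar y,\qquad\hat v=\sum c_i\tilde v_i.$$

Where $\bar y\ne0$, the function $c$ is locally Lipschitz and $\sum\dot c_i\tilde y_i=|a|\langle\dot c,c\rangle\bar y=0$. So $(\hat y,\hat v)$ solves the linear equation there. The function $\hat y$ is continuous and vanishes where $\bar y=0$, and $B\tilde v_i=0$ almost everywhere on that set. Hence $(\hat y,\hat v)$ is a variation with $\hat y(t_1)=0$. It satisfies

$$\hat y\hat y^*=\sum\tilde y_i\tilde y_i^*,\qquad\hat v\hat y^*=\sum\tilde v_i\tilde y_i^*.$$

It remains to match the terms quadratic in $v$.

The vector $c$ ranges in a compact set of unit vectors with positive entries. Divide $\mathbb R/\mathbb Z$ into consecutive arcs of lengths $c_i^2$, and let $\gamma_i(c,\cdot)$ equal $1/c_i$ on the $i$th arc and zero elsewhere. The mean of $\gamma_i$ is $c_i$, and that of $\gamma_i\gamma_l$ is $\delta_{il}$. After convolution with a narrow nonnegative kernel, the $\gamma_i$ are jointly continuous, the first identity persists, and the second holds with error less than $\eta$.

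Let $z^j$ be the variation with control

$$v^j(t)=\sum\gamma_i(c(t),jt)\,\tilde v_i(t).$$

The functions $\gamma_i(c(t),jt)$ and their products converge weakly to the corresponding means, as one sees by approximating $c$ uniformly with simple functions. Therefore $v^j\to\hat v$ weakly, $y^j\to\hat y$ uniformly, and $\lim P(z^j)=\sum P(\tilde z_i)+O(\eta)$. The convergence is uniform in $\omega$, since the maps $\omega\mapsto z^j$ are equicontinuous. Take $\eta$ small, then $j$ large, and apply Lemma 3.4(a). $\square$

### • Necessary conditions

Cover the essential range of $u_0$ by finitely many $C^2$ charts, in each of which every constraint is either a coordinate or strictly negative. Choose measurably, for each $t$, a chart containing a ball of fixed radius about $u_0(t)$. This change of control variable preserves multipliers, the cones above and the class of integral forms. It also preserves each $J_\lambda$, because $H_u=0$. In proving necessary conditions we may therefore suppose that the constraints are linear near $u_0(t)$.

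Let $F(u)=(I(x,u),x(t_1))$, where $x$ solves the state equation from $\xi_0$. The usual expansion is

$$F(u_0+v)=F(u_0)+F'z+\Psi(z)+o(\|v\|_\infty^2),\qquad F'z=(I'(z),y(t_1)),$$

and the components of $\Psi$ are integral forms. Let $e_0=(1,0)\in\mathbb R\times\mathbb R^n$, and let $G$ be the closure of $F'K+\mathbb R_+e_0$. By (3) and the pointwise Farkas lemma, the vectors nonnegative on $G$ are exactly the vectors $\zeta=(\lambda_0,-p(t_1))$ with $\lambda\in\Lambda_0$. For these, $2\langle\zeta,\Psi\rangle=J_\lambda$.

**Lemma 3.6.** *Let $(x_0,u_0)$ be a local solution, and let $\mathcal B\subset\mathbb R^{n+1}$ be a simplex with $0$ in its interior. There is no continuous map $\theta\mapsto(z_\theta,g_\theta)$ from $\mathcal B$ to $C\times G$ such that*

$$|\Psi(z_\theta)+g_\theta-\theta|<\operatorname{dist}(0,\partial\mathcal B)\qquad(\theta\in\mathcal B).$$

*Proof.* Suppose there is one. By Lemma 3.4(b) and a partition of unity, we may assume that $z_\theta$ ranges in a polytope in $C\cap K_0$. Likewise we may assume $g_\theta=F'z'_\theta+s_\theta e_0$, where $z'_\theta$ ranges continuously in a polytope in $K_0$ and $s_\theta\ge0$ is continuous.

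For small $\epsilon>0$ the controls $u_\theta=u_0+\epsilon v_\theta+\epsilon^2v'_\theta$ satisfy the control constraints. The map

$$h(\theta)=\epsilon^{-2}\big[F(u_\theta)-F(u_0)\big]+(s_\theta+\epsilon)e_0$$

tends uniformly to $\Psi(z_\theta)+g_\theta$. For small $\epsilon$, therefore, $\theta\mapsto\theta-h(\theta)$ maps $\mathcal B$ into itself, and Brouwer's theorem gives a zero of $h$. The corresponding process is admissible and has smaller cost, a contradiction. $\square$

**Lemma 3.7.** *Let $(x_0,u_0)$ be a local solution. If $z\in C$ and $J_\lambda(z)\le0$ for all $\lambda\in\Lambda_0$, then some nonzero $\lambda\in\Lambda_0$ satisfies $J_\lambda(z,h)\ge0$ for all $h\in C$.*

*Proof.* The hypothesis says that $-\Psi(z)\in G$. If the conclusion fails, then $G+\Psi(z,C)=\mathbb R^{n+1}$ by separation. Interpolating from the vertices of $\mathcal B$, write $\theta=g_\theta+2\Psi(z,h_\theta)$ with $g_\theta\in G$ and $h_\theta\in C$ affine in $\theta$. For large $\kappa$, the pair $(\kappa z+h_\theta/\kappa,\ g_\theta-\kappa^2\Psi(z))$ contradicts Lemma 3.6. $\square$

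In the following theorem, case (a) also follows from the conditions with direction dependent multipliers [19, 21], and case (c) is in substance that of [5, 18]. Cases (b) and (d) are the new ones.

**Theorem 3.8.** *Let the extremal $(x_0,u_0)$ be a local solution. There is a nonzero $\lambda\in\Lambda_0$ with $J_\lambda\ge0$ on $C$ in each of the following cases:*

*a. $k=0$.*

*b. $C$ is scalar.*

*c. $k=1$ and $C$ is a subspace.*

*d. $k=1$, the process is weakly normal, and $C$ is scalar up to pockets.*

*Proof.* Suppose there is no such multiplier. By separation,

$$\operatorname{conv}\Psi(C)+G=\mathbb R^{n+1}.\tag{4}$$

(a) Here $\Lambda_0$ is a half-line. Choose $z\in C$ at which the second variation is negative, and take $h=z$ in Lemma 3.7.

(b) By (4), each vertex of $\mathcal B$ is the sum of an element of $G$ and finitely many vectors $\Psi(z_i)$. After changes of sign, all the $z_i$ involved satisfy the hypothesis of Lemma 3.5. Barycentric coordinates give $\theta=g_\theta+\sum\omega_i(\theta)\Psi(z_i)$. The map $\theta\mapsto(z^{\omega(\theta)},g_\theta)$ then contradicts Lemma 3.6.

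(c) Since $\Lambda_0$ spans a plane, (4) and Theorem 2.1 give $z\in C$ with $J_\lambda(z)\le-\lambda_0$ for all $\lambda\in\Lambda_0$. Lemma 3.7 gives a nonzero $\bar\lambda\in\Lambda_0$ with $J_{\bar\lambda}(z,\cdot)=0$ on $C$. Thus $\bar\lambda_0=0$, and $\Lambda$ is a line or a half-line with direction $\bar\lambda$.

If it is a line, $J_{\bar\lambda}$ is indefinite on $C$, and we choose $h\in C$ with $J_{\bar\lambda}(h)=0$ and $J_{\bar\lambda}(h,\cdot)\ne0$ on $C$. If it is a half-line, we choose $h\in C$ with $J_{\bar\lambda}(h)<0$. In both cases $\Lambda_0$ is generated by one element of $\Lambda$ and the multipliers with $\lambda_0=0$.

For small $\epsilon>0$, therefore, $z'=z+\epsilon h$ satisfies $J_\lambda(z')\le-\lambda_0/2$ on $\Lambda_0$. Lemma 3.7 now forces $J_{\bar\lambda}(z',\cdot)=0$ on $C$. But this functional is $\epsilon J_{\bar\lambda}(h,\cdot)\ne0$.

(d) Let $\lambda^0,\lambda^1$ be the ends of $\Lambda$. By (4) there are $z_i\in C$ with $\sum_iJ_{\lambda^l}(z_i)<0$ for $l=0,1$. After changes of sign, the $y_i(t)$ lie on a common half-line outside the pockets.

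Consider one pocket $(a,b)$. Let $V$ be the span of the restrictions of the $z_i$ to $[a,b]$. Let $P_l$ be the part of $J_{\lambda^l}$ over $[a,b]$, and put $c_l=\sum_iP_l(z_i)$.

If all the $y_i$ vanish at $a$ and $b$, Theorem 2.1 gives $\hat z\in V$ with $P_l(\hat z)=c_l$ for $l=0,1$. On the pocket, replace $z_1$ by $\hat z$ and the other $z_i$ by zero.

Otherwise $(y(a),y(b))=s(z)w$ on $V$, for a fixed vector $w$ and a linear functional $s$ with $s(z_i)\ge0$ and $\sum s(z_i)^2=1$. Let $\eta>0$. The values of $P_l-(c_l+\eta)s^2$ at the $z_i$ add up to $-\eta$. By Theorem 2.1, both forms are negative at some $\hat z\in V$. Perturbing and scaling, we may take $s(\hat z)=1$. On the pocket, replace each $z_i$ by $s(z_i)\hat z$.

Do this in every pocket, with $\eta$ small. Both sums remain negative, and Lemma 3.5 now applies. It gives $z\in C$ with $J_{\lambda^0}(z)<0$ and $J_{\lambda^1}(z)<0$, contradicting Lemma 3.7. $\square$

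**Corollary 3.9.** *Let the extremal $(x_0,u_0)$ be a local solution. If $n=1$, or if $n\le3$ and $C$ is a subspace, then $J_\lambda\ge0$ on $C$ for some nonzero $\lambda\in\Lambda_0$. Under weak normality one can take $\lambda\in\Lambda$.*

*Proof.* For $\lambda,\lambda'\in\Lambda$ and $z\in C$, the derivative of $\langle p-p',y\rangle$ is $\langle\mu-\mu',\varphi'v\rangle=0$. Hence $k+\dim C(t)\le n$, and one of the cases (a), (b), (c) applies. $\square$

**Example 3.10.** Let $n=4$, $T=[0,\pi]$ and $\xi_0=\xi_1=0$, with no control constraints, and

$$f=(u_1,\ u_2,\ x_1^2-x_2^2,\ 2x_1x_2),\qquad L=|u|^2-2(x_1^2+x_2^2).$$

Along an admissible process, $x_1$ and $x_2$ are orthogonal in $L^2$ and have equal norms. Expansion in sines gives $\int|u|^2\ge\frac52\int(x_1^2+x_2^2)$, so the zero process is the only global solution.

Restrict $J_\lambda$ to the variations $(y_1,y_2)=w\sin t$, $w\in\mathbb R^2$. The restriction has trace $-2\pi\lambda_0$, and it vanishes identically only if $\lambda=0$. Thus no nonzero multiplier has a nonnegative second variation.

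## 4. Qualified extremals.

We now show that, under weak normality, Theorem 3.8 contains everything that first order information can give.

**Definition 4.1.** Consider all pairs $(\tilde L,\tilde f)$ that satisfy the standing assumptions and agree with $(L,f)$ along $(x_0,u_0)$, together with their first derivatives in $(x,u)$. They share the same $\Lambda$ and $C$. The extremal is *qualified* if, for each such pair for which it is a local solution, some $\lambda\in\Lambda$ has second variation $\tilde J_\lambda\ge0$ on $C$.

An integral form $P$ is a *Legendre form* if the block of its matrix that is quadratic in $v$ is uniformly positive definite. Suppose that $P$ is such a form, $v_j\to v$ weakly in $L^2$, $y_j\to y$ uniformly, and $\limsup P(z_j)\le0$. By weak lower semicontinuity,

$$P(z)\le0,\qquad\text{and}\qquad\|v_j\|_{L^2}\to0\ \text{ if }z=0.\tag{5}$$

Write $\Delta=(x-x_0(t),u-u_0(t))$. Let $\rho(t,x,u)$ be the remainder in the first order Taylor formula for $(L,f,\varphi)$ along the process, and put $\Theta=|\Delta|^4+|\rho|^2$. Adding a multiple of $\Theta$ to $L$ changes neither the multipliers nor the forms $J_\lambda$.

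**Lemma 4.2.** *Suppose that $\lambda^0,\dots,\lambda^d\in\Lambda$, each $J_{\lambda^i}$ is a Legendre form, and $\max_iJ_{\lambda^i}>0$ on $C_2\setminus\{0\}$. For large $j$, $(x_0,u_0)$ is the only global solution for the integrand $L+j\Theta$.*

*Proof.* For each $\eta>0$, the second order Taylor remainder is bounded by $\eta|\Delta|^2$ plus a constant multiple of $\Theta$. For small $|\Delta|$ this follows from continuity of the second derivatives. Elsewhere it follows from $|\rho|\le1+|\rho|^2$.

If the conclusion fails, then for arbitrarily large $j$ there is a different admissible process $(x_j,u_j)$ whose modified cost is at most $I(x_0,u_0)$. Let $\Delta_j$ be its increment, $\delta_j=\|\Delta_j\|_{L^2}$, and $z_j=\Delta_j/\delta_j$. Expand $H$ and integrate by parts. For each of the given multipliers and each $\eta>0$, we obtain a constant $c_\eta$ such that

$$\tfrac12J_\lambda(z_j)+\delta_j^{-2}\int_T\big\{-\langle\mu,\varphi(u_j)\rangle+(j-c_\eta)\Theta(t,x_j,u_j)\big\}\,dt\le\eta.$$

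The first term is bounded, and both terms under the integral are eventually nonnegative. Hence

$$\limsup J_\lambda(z_j)\le0,\qquad\int_T\Theta\,dt=o(\delta_j^2),\qquad\int_T\langle\mu,\varphi(u_j)\rangle\,dt=O(\delta_j^2).$$

The second relation gives $\rho/\delta_j\to0$ in $L^2$. It also gives $\delta_j\to0$, since $\delta_j^4\le|T|\int_T|\Delta_j|^4dt$. Along a subsequence, therefore, $v_j\to v$ weakly and $y_j\to y$ uniformly, with $z\in C_2$. By (5) and the hypothesis, $z=0$, and then $z_j\to0$ in $L^2$. This contradicts the normalization. $\square$

**Lemma 4.3.** *Let the extremal be weakly normal, with $k\ge d\ge1$. Suppose there are Legendre forms $P_0,\dots,P_d$, a constant $c>0$, and $z_1,z_2\in C$ such that*

$$\max_iP_i(z)\ge c\|z\|^2\quad(z\in C),\qquad P_i(z_1)+P_i(z_2)<0\quad(0\le i\le d).$$

*Then the extremal is not qualified.*

*Proof.* By adding nonnegative multiples of $\|z\|^2$ to the forms, make all the sums equal to one number $-\delta<0$. Let $M_i$ be the matrix of $P_i$.

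Choose affinely independent $\lambda^0,\dots,\lambda^d\in\Lambda$. Differences of their costates solve $\dot p=-A^*p$. So there are solutions $w_1,\dots,w_d$ of $\dot w=Aw$ with $\langle p^l-p^0,w_i\rangle=\delta_{il}$. Put

$$\tilde f=f-\frac\kappa2\sum_{i=1}^d\langle(M_i-M_0)\Delta,\Delta\rangle\,w_i,\qquad\tilde L=L+\langle p^0,\tilde f-f\rangle+\frac\kappa2\langle M_0\Delta,\Delta\rangle.$$

For $\lambda\in\Lambda$ the numbers $\ell_i=\langle p-p^0,w_i\rangle$ do not depend on $t$, and

$$\tilde J_\lambda=J_\lambda+\kappa\Big[P_0+\sum_{i=1}^d\ell_i(P_i-P_0)\Big].$$

In particular $\tilde J_{\lambda^i}=J_{\lambda^i}+\kappa P_i$. For large $\kappa$ these forms satisfy the hypotheses of Lemma 4.2, by Lemma 3.4(b). So the process can be made the only global solution without changing any $\tilde J_\lambda$. On the other hand, since $\Lambda$ is compact,

$$\tilde J_\lambda(z_1)+\tilde J_\lambda(z_2)=J_\lambda(z_1)+J_\lambda(z_2)-\kappa\delta<0$$

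for all $\lambda\in\Lambda$ when $\kappa$ is large. $\square$

**Theorem 4.4.** *Let $(x_0,u_0)$ be a weakly normal extremal. Then the following are equivalent:*

*a. The extremal is qualified.*

*b. $\Lambda$ is a singleton, or $C$ is scalar, or $\Lambda$ is a segment and $C$ is scalar up to pockets.*

*Proof.* (b) $\Rightarrow$ (a): The conditions in (b) depend only on first order data, so Theorem 3.8 applies.

(a) $\Rightarrow$ (b): Assume $k\ge1$. Call a time *thick* if $\dim C(t)\ge2$, and *thin* otherwise.

*Step 1. The thick times form finitely many open intervals.* For an interval $T'$, let $W_{T'}$ be the span of the vectors $\int_{T'}\beta\,\Phi^{-1}Bv\,dt$, with $z\in C$ and $\beta\in L^\infty$ real valued. We claim that

$$\operatorname{span}C(t)=\Phi(t)\big(W_{[t_0,t]}\cap W_{[t,t_1]}\big).\tag{6}$$

One inclusion is clear. For the other, write $w$ in the intersection as

$$w=\sum\int_{t_0}^t\beta_i\Phi^{-1}Bv_i\,ds=-\sum\int_t^{t_1}\beta_i\Phi^{-1}Bv_i\,ds.$$

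For a large constant $\kappa$, the control $\sum(\kappa+\beta_i)v_i$ is critical, and its state at $t$ is $\Phi(t)w+\kappa\sum y_i(t)$. This proves (6).

Both spaces in (6) are monotone in $t$, so they change finitely often. The set of thick times is open, which completes the step. On an interval where $\dim C(t)=1$, the line $\Phi(t)^{-1}\operatorname{span}C(t)$ is continuous and takes finitely many values, so it is constant.

*Step 2. If $k\ge2$, no time is thick.* If $\tau$ is thick, choose linear functionals $s_1,s_2$ of $y(\tau)$ and $z_1,z_2\in C$ with $s_i(z_l)=\delta_{il}$. Add $\epsilon\|z\|^2$ to the three forms (1). For small $\epsilon$, Lemma 4.3 contradicts (a).

*Step 3. At a one-sided time $\tau$, $C(\tau)$ lies in a half-line.* Otherwise there are a linear functional $\ell$ and $z_\pm\in C$ with $\pm\ell y_\pm>0$ near $\tau$. In that neighborhood there is a set $S$ of positive measure on which some $\alpha$ is active and $\varphi_\alpha'\bar v\le-\delta<0$, for a fixed $\bar z\in C$. Move $\tau$ to a density point of $S$, and scale so that $\ell y_\pm(\tau)=\pm1$.

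On $S$ put $\gamma v=\varphi_\alpha'v/\varphi_\alpha'\bar v$. This is nonnegative for $z\in C$. Choose disjoint sets $S_\pm^j\subset S$ of positive measure within distance $1/j$ of $\tau$, and define

$$\chi_\pm^j=|S_\pm^j|^{-1/2}1_{S_\pm^j},\qquad P_\pm(z)=\epsilon\|z\|^2\mp\int_T\chi_\pm^j\,(\gamma v)(\ell y)\,dt.$$

On these sets $|y(t)-y(\tau)|=O(j^{-1/2})\|z\|$. According to the sign of $\ell y(\tau)$, one of $P_\pm(z)$ is therefore at least $(\epsilon-O(j^{-1/2}))\|z\|^2$, for every $z\in C$.

The functions $\chi_\pm^j$ have unit $L^2$ norm and tend to zero in $L^1$. By Lemma 3.4(a), uniformly small corrections turn the controls $v_\pm+\chi_\pm^j\bar v$ into elements $z_\pm^j\in C$. Their norms are bounded by some $c_1$ independent of $j$ and $\epsilon$, and $y_\pm^j\to y_\pm$ uniformly. Hence

$$P_\pm(z_+^j)+P_\pm(z_-^j)\le2\epsilon c_1^2-1+o(1).$$

For $\epsilon$ small and then $j$ large, Lemma 4.3 contradicts (a).

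*Step 4. Orientation.* Let $T_0$ be the closed set of times that are one-sided or have $C(t)=\{0\}$. It contains $t_0$ and $t_1$. By Step 3 we can write $C(t)=\mathbb R_+e(t)$ on $T_0$, with $e(t)$ possibly zero. Each component of $T\setminus T_0$ is free.

Let $(a,b)$ be a component that is not a pocket. Then $e(a),e(b)\ne0$. Let $V$ be the space of free arcs on $[a,b]$ whose end values have the form

$$y(a)=s_1e(a),\qquad y(b)=s_2e(b).$$

By Note 3.3, those with $s_1,s_2\ge0$ are exactly the restrictions of elements of $C$. These span $V$, since one of them has $s_1,s_2>0$. The functionals $s_1,s_2$ are independent on $V$, because $(a,b)$ is not a pocket. We claim:

$$\text{if }z^0\in V\text{ and }y^0\ne0\text{ at all thin times of }[a,b],\text{ then }s_1(z^0)s_2(z^0)>0.\tag{7}$$

Suppose instead that the product is negative. For small $\delta>0$, the compact set where $|y^0|\le\delta$ consists of thick times. Choose a finite dimensional $V'\subset V$ whose states span at least two dimensions at each of these times. The elements of $V'$ whose state equals $-y^0$ at one of these times form a null set. Indeed, locally they lie in a Lipschitz one-parameter family of affine subspaces of codimension two. After a small perturbation, we may thus assume that $y^0$ never vanishes on $[a,b]$.

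Rescale $z^0$ and $e(b)$ so that $s_1(z^0)=1$ and $s_2(z^0)=-1$. For a variation $z$ put

$$\eta=\langle y,y^0\rangle/|y^0|^2,\qquad D(z)=\int_a^b\dot\eta^2\,dt.$$

Since $\dot\eta$ is linear in $z(t)$ with bounded coefficients, $D$ is an integral form with nonnegative matrix. On $V$ we have $\eta(a)=s_1$ and $\eta(b)=-s_2$, so $D\ge(s_1+s_2)^2/(b-a)$. Multiply $D$ by a positive constant so that its infimum on $\{z\in V\mid s_1+s_2=1\}$ is $1$.

Adding a multiple of $z^0$ changes neither $D$ nor $s_1+s_2$. So there are $z_1,z_2\in C$ with $s_i(z_l)=\delta_{il}$ and $D(z_l)<5/4$. As in (2), the forms $\epsilon\|z\|^2+D-3s_i^2$, $i=1,2$, satisfy the hypotheses of Lemma 4.3 for small $\epsilon$. This contradicts (a) and proves (7).

*Step 5. Changes of sign.* We construct $\Sigma$, $e$ and $\sigma$ on each component $(a,b)$ of $T\setminus T_0$. We put $\sigma=1$ unless otherwise stated.

Suppose first that the component is not a pocket. Construct $z^0\in V$ from left to right, starting at $e(a)$. On thin intervals use $v=0$, which keeps the state in $\operatorname{span}C(t)$ by Step 1. Across each thick interval use a multiple of an element of $V$ whose state is nonzero at both ends. By (7), $s_2(z^0)>0$.

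If one of these thick intervals were not a pocket, we could leave it with the opposite sign, contradicting (7). So they are all pockets, and we put them into $\Sigma$. Set $e=y^0$ at the thin times of $(a,b)$. For $z\in C$ we have $y=\eta y^0$ at the thin times of $[a,b]$. The function $\eta$ is continuous, is nonnegative at $a$ and $b$, and takes equal values at the two ends of each thick interval. Extend it as a constant across these intervals, and put $\sigma=-1$ where $\eta<0$.

Suppose next that the component is a pocket containing a thick time. Put all of it into $\Sigma$. By Step 1 there are finitely many such components.

Finally, let it be a pocket without thick times. Orient the lines $\operatorname{span}C(t)$ continuously by vectors $e(t)$, in agreement with $C(a)$ and $C(b)$ when these are nonzero. This is possible even if both are nonzero. In that case take $z\in C$ with $y(a),y(b)\ne0$. Its state cannot vanish in between, since cutting it off there would produce the independent pair $(y(a),0)$. So this state provides the orientation. For each $z\in C$, put $\sigma=-1$ where $\langle y,e\rangle<0$.

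In every case, $\{\sigma=-1\}$ is a union of disjoint free intervals at whose ends $y$ vanishes. By Note 3.3, $\sigma z\in C$. Hence $C$ is scalar up to pockets. If $k\ge2$, then $\Sigma=\emptyset$ by Step 2, and $C$ is scalar. $\square$

Step 3 and Note 3.3 give two cases in which the criterion is especially simple.

**Corollary 4.5.** *Let $(x_0,u_0)$ be a weakly normal extremal.*

*a. If $C(\tau)$ is not contained in a half-line at some one-sided time $\tau$, the extremal is qualified if and only if its multiplier is unique.*

*b. If $C$ is a subspace, the extremal is qualified if and only if $k\le1$ or $\dim C(t)\le1$ for all $t$.*

**Example 4.6.** Take $f=(u_1,u_2-u_3)$ and $L=u_2+u_3$, with $u_2,u_3,u_4\ge0$ and zero endpoints. The multipliers of the zero process have constant costates with $p_1=0$ and $|p_2|\le\lambda_0$. So the process is weakly normal and $k=1$. Every time is one-sided, because of $u_4$, and $C(t)$ is a line at interior times. The extremal is not qualified. Thus the subspace assumption in Corollary 3.9 cannot be dropped even for $n=2$.

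## 5. Abnormal processes.

We now keep the system fixed and let the cost vary. Throughout this section $R=\emptyset$, the maps $f$ and $\varphi$ are real analytic, and $u_0$ is analytic on $T$. Analyticity on a closed set means analyticity near it.

The multipliers with $\lambda_0=0$ form a vector space $\mathcal N$ independent of $L$. Its dimension $k$ is the *order of abnormality*. Let

$$Y=\{z\in K\mid y(t_1)=0\}.$$

Whenever the set $\Lambda=\Lambda(L)$ is nonempty, it has dimension $k$, and $C=Y$. Let $\Omega:Y\to\mathbb R^k$ have as components the forms $J_\lambda$ for a basis of $\mathcal N$. We assume:

**(I)** *For every nonzero $\lambda\in\mathcal N$, the form $J_\lambda$ takes both signs on $Y$.*

This excludes only a vacuous situation. If (I) fails, some nonzero multiplier has $J_\lambda\ge0$ on $Y$ whatever the cost, and whether or not the process is optimal.

Let $\pi(t)$ be the orthogonal projection onto $\ker\varphi'(u_0(t))$, and put $\hat B=\Phi^{-1}B\pi$. By analyticity, the ranges of $\hat B(t)$ span the same space $W$ on every subinterval. Its dimension is $r=n-k$. At each interior time, the states of the elements of $Y$ fill $\Phi(t)W$.

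For a subinterval $T'$, let $Y_{T'}$ consist of the elements of $Y$ that vanish outside $T'$. The orthogonal projection of a control $v=\pi v$ onto $Y_{T'}$ is

$$1_{T'}\Big[v-\hat B^*\Big(\int_{T'}\hat B\hat B^*dt\Big)^{-1}\int_{T'}\hat Bv\,dt\Big],\tag{8}$$

where the inverse is taken on $W$. With $T'=T$, this shows that the analytic elements are dense in $Y$.

**Lemma 5.1.** *For every $\nu$ there is a finite dimensional space $X\subset Y$ of piecewise continuous variations, vanishing near $t_0$ and $t_1$, on which each form $\langle q,\Omega\rangle$ with $q\ne0$ has rank at least $\nu$.*

*Proof.* For analytic $v$, the value of $\langle q,\Omega\rangle$ at (8) is analytic in the ends of $T'$. If this form vanishes on one space $Y_{T'}$, it vanishes on those of all subintervals of $T'$. By analytic continuation and density it then vanishes on $Y$, so $q=0$ by (I).

Thus each $Y_{T'}$ contains finitely many piecewise analytic variations whose images under $\Omega$ span $\mathbb R^k$. Choose them in $\nu$ disjoint interior intervals, and let $X$ be their span. Variations with disjoint supports are orthogonal for $\Omega$, and each interval contributes at least one to the rank. $\square$

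The next lemma extends the idea of Lemma 3.5. When the states fill $r$ dimensions, $r$ variations can reproduce the second moments of any finite family.

**Lemma 5.2.** *Let $k\ge1$ and $s=\max\{r,1\}$. There are $z_1,\dots,z_s\in Y$, continuous except at finitely many times, and a space $X$ as in Lemma 5.1, such that*

*i. $y_1(t),\dots,y_r(t)$ are independent for $t_0<t<t_1$;*

*ii. $\sum\Omega(z_i)=0$;*

*iii. $h\mapsto(\Omega(z_1,h),\dots,\Omega(z_s,h))$ maps $X$ onto $(\mathbb R^k)^s$.*

*Proof.* By (I), separation and density, there are analytic $w_1,\dots,w_N\in Y$ whose images under $\Omega$ positively span $\mathbb R^k$. Adding more, we may assume that their states span $\Phi(t)W$ at every interior time. Indeed, if they do so at one time, analyticity leaves only finitely many exceptions to correct.

On a small closed ball $\mathcal B$ about $0\in\mathbb R^k$ there are positive affine functions $\omega_i$ with $\sum\omega_i(\theta)\Omega(w_i)=\theta$. Let $\mathbf Z$ be the matrix with columns $\sqrt{\omega_i}\,w_i$, and let $\mathbf Y,\mathbf V$ be its state and control blocks. The orthogonal projection $\Pi$ of $\mathbb R^N$ onto the row space of $\mathbf Y$ has rank $r$ and is smooth on $\mathcal B\times(t_0,t_1)$.

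At one interior time choose an $N\times r$ matrix $c$, smooth in $\theta$, whose columns are an orthonormal basis of that row space. Continue it by

$$\dot c=(\dot\Pi\Pi-\Pi\dot\Pi)c.$$

This is the usual transport of a frame [15, Chapter II]. It gives $cc^*=\Pi$ and $\Pi\dot c=0$, hence $\mathbf Y\dot c=0$. Since $c$ is bounded, the columns of $\mathbf Zc$ belong to $Y$, and they satisfy (i). If $r=0$, use one zero column instead.

The matrices $\mathbf Z\mathbf Z^*$ and $(\mathbf Zc)(\mathbf Zc)^*$ differ only in the control block, by $\mathbf V(1-\Pi)\mathbf V^*$. To supply this difference, take a compact interval $T'\subset(t_0,t_1)$. Add to the first column the projection (8) of the control

$$\sqrt2\;\mathbf V(1-\Pi)\,(\sin jt,\ \sin2jt,\ \dots,\ \sin Njt)^*.$$

As $j\to\infty$, the added control tends weakly to zero and its state tends uniformly to zero. The matrix $vv^*$ of the added control tends weakly to $1_{T'}\mathbf V(1-\Pi)\mathbf V^*$. All these limits are uniform in $\theta$. Take $T'$ large and then $j$ large. The resulting columns $z_i^\theta$ satisfy (i), and $|\sum\Omega(z_i^\theta)-\theta|$ is less than half the radius of $\mathcal B$.

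Choose $X$ with $\nu>k+ks$, and replace $z_i^\theta$ by $z_i^\theta+h_i$, where $(h_i)\in X^s$. If (iii) fails at $\theta$, then for some $(q_1,\dots,q_s)\ne0$,

$$\sum\langle q_i,\Omega(z_i^\theta+h_i,\cdot)\rangle=0\quad\text{on }X.$$

This is a linear system in $(h_i)$ of rank at least $\nu$, depending smoothly on the $k+ks$ parameters $(\theta,q_1,\dots,q_s)$. Its solutions, over all parameters, form a null set. So there is an arbitrarily small $(h_i)$ for which (iii) holds at every $\theta$. Property (i) persists, and Brouwer's theorem gives a $\theta$ at which (ii) holds. $\square$

**Theorem 5.3.** *Suppose that $R=\emptyset$, that $f$, $\varphi$ and $u_0$ are analytic, and that (I) holds. Then the following are equivalent:*

*a. For every $L$ for which $(x_0,u_0)$ is a local solution, there is $\lambda\in\Lambda(L)$ with $J_\lambda\ge0$ on $Y$.*

*b. The same is true for every analytic $L$ for which $(x_0,u_0)$ is the only global solution.*

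*c. $k\le1$ or $k\ge n-1$.*

*Proof.* (a) $\Rightarrow$ (b) is clear.

(c) $\Rightarrow$ (a): We first show that $\Lambda(L)\ne\emptyset$. The map $\Omega$ has a regular zero in $Y$. This is trivial for $k=0$, follows from (I) for $k=1$, and follows from Lemma 5.2 in the remaining cases, where $r\le1$.

We claim that $I'(z)=0$ at every regular zero $z$. Otherwise we may suppose $I'(z)<0$. Use the coordinates of Section 3, and let $\Psi_1$ be the endpoint component of $\Psi$. Up to an isomorphism, $\Omega$ is $\Psi_1$ modulo the space of final states of elements of $K$. Hence the map

$$(h,z')\mapsto\Psi_1(z+h)+y'(t_1),\qquad(h,z')\in Y\times K,\quad z'=(y',v'),$$

has a zero with $h=0$ at which its derivative is onto. Restrict it to an $n$-dimensional affine space on which it is a local diffeomorphism near that zero.

There it is the uniform limit of $\epsilon^{-2}(x(t_1)-\xi_1)$, where $x$ corresponds to perturbing $u_0$ by the control of $\epsilon(z+h)+\epsilon^2z'$. Brouwer's theorem gives admissible processes of this form with $z'$ bounded and $I'(z+h)<I'(z)/2$. For small $\epsilon$ they have smaller cost, which proves the claim.

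Fix a regular zero $z$, and let $h\in Y$ satisfy $\Omega(z,h)=0$. The implicit function theorem gives a curve of regular zeros $z+\epsilon h+\epsilon^2h'+o(\epsilon^2)$. Consequently

$$I'(h)=0,\qquad I'(h')=0,\qquad\Omega(h)+2\Omega(z,h')=0.$$

The first relation shows that $I'=\langle q,\Omega(z,\cdot)\rangle$ on $Y$ for some $q$. The other two then show that $\langle q,\Omega\rangle$ vanishes on a subspace of codimension $k$, so its rank is at most $2k$. By Lemma 5.1, $q=0$.

Thus $I'=0$ on $Y$, which means that $\Lambda(L)\ne\emptyset$. If $r\le1$, the subspace $C=Y$ is scalar by Note 3.3. So Theorem 3.8 applies in every case, and the multiplier it provides has $\lambda_0>0$ by (I).

(b) $\Rightarrow$ (c): Suppose $k\ge2$ and $r\ge2$, and take $z_1,\dots,z_r$ from Lemma 5.2. By (ii), the components of $a\mapsto\Omega(\sum a_iz_i)$ have trace zero. By (iii), the map

$$(h_i)\in X^r\mapsto\big(\Omega(z_i+h_i,z_l+h_l)\big)_{i\le l}$$

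is a submersion at zero. So every nearby quadratic map of trace zero can be realized without losing (i). By Lemma 2.2, there is a subspace $E\subset Y$, with a basis $w_1,\dots,w_s$ whose states are independent at every interior time, such that

$$\sum\Omega(w_i)=0,\qquad\Omega\ne0\ \text{ on }E\setminus\{0\}.\tag{9}$$

Let $E(t)=\{z(t)\mid z\in E\}$ and

$$D(z)=\int_T\operatorname{dist}(z(t),E(t))^2\,dt.$$

This is an integral form whose matrix is nonnegative, and is continuous except at finitely many times. Since $E(t)$ contains no nonzero vector $(0,v)$, and the basis is bounded with continuous independent states, the control block of $D$ is uniformly positive definite on compact subsets of $(t_0,t_1)$.

Let $Y_2$ be the $L^2$ closure of $Y$. If $z\in Y_2$ and $D(z)=0$, then $z=\sum a_i(t)w_i$ with $a_i$ locally absolutely continuous. The linear equation and the independence of the states force $\dot a_i=0$. Thus $E$ is the zero set of $D$ in $Y_2$.

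By (9), there is a finite set of vectors $q^l$ such that $\max_l\langle q^l,\Omega(z)\rangle>\int_T|y|^2dt$ on $E\setminus\{0\}$. Define

$$P(z)=-\int_T|y|^2dt+\kappa\int_{T\setminus T'}|v|^2dt+\kappa'D(z).$$

First choose $\kappa$ larger than the supremum norms of the control blocks of all $\langle q^l,\Omega\rangle$. Next choose the compact interval $T'\subset(t_0,t_1)$ so large that $\sum P(w_i)<0$. This sum does not depend on $\kappa'$. For large $\kappa'$, all the forms $P+\langle q^l,\Omega\rangle$ are Legendre forms.

For large $\kappa'$ their maximum is also positive on $Y_2\setminus\{0\}$. Otherwise there are unit vectors $z_j$ at which all of them are nonpositive, with $\kappa'=\kappa_j'\to\infty$. A weak limit $z$ has $D(z)=0$, so $z\in E$. Apply (5) with one fixed large $\kappa'$. The choice of the $q^l$ gives $z=0$, and then $\|z_j\|\to0$, which is absurd.

The matrix of $P$ is bounded, and is continuous off a finite set. So it has a polynomial majorant $M(t)$, in the order of symmetric matrices, that is arbitrarily close to it in $L^1$. To obtain one, interpolate it with a large multiple of the identity near the exceptional times, add a small multiple of the identity, and approximate uniformly. Replacing the matrix by $M$ preserves all the inequalities just obtained.

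For $L=\frac12\langle M\Delta,\Delta\rangle$, the set $\Lambda(L)$ is $(1,0,0)+\mathcal N$, and the second variations are the forms $P+\langle q,\Omega\rangle$, $q\in\mathbb R^k$. By Lemma 4.2, $(x_0,u_0)$ is the only global solution for the analytic integrand $L+j\Theta$ when $j$ is large. Yet (9) gives

$$\sum_iJ_\lambda(w_i)=\sum_iP(w_i)<0\qquad\text{for every }\lambda\in\Lambda(L+j\Theta).$$

Thus (b) fails. $\square$

**Example 5.4.** Let $1\le k\le n-1$, $r=n-k$ and $T=[0,\pi]$, and consider the zero process of

$$\dot x_i=u_i\quad(1\le i\le r),\qquad\dot x_{r+j}=x_1^2\cos jt\quad(1\le j\le k).$$

Its order of abnormality is $k$. Condition (I) holds, because every nontrivial combination of the functions $\cos jt$ changes sign on $T$. If $r=1$, a single multiplier serves for every cost, however large $k$ is. If $r\ge2$ and $k\ge2$, this fails for some analytic cost, although the additional integrators do not enter the degenerate constraints at all.
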